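# A Characterization of Modular Belief Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1986, Heckerman showed that a belief update must be a monotonic transformation of the likelihood ratio if it is to be modular whenever the evidence is conditionally independent. This leaves open whether some other update could be modular for dependent evidence. In this paper, the question is answered with both the update and the joint distribution treated as unknown. First, it is shown that if a modular rule base with at least two tests agrees with probability at every prior, then its tests are conditionally independent. Second, the rule bases that agree with a single distribution are classified under a density assumption. There are exactly six types of update, and the corresponding distributions are given in closed form. Finally, under the same assumption, if the evidence distinguishes three or more exclusive hypotheses, the only modular update is the difference of probabilities.

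## Introduction

Systems such as MYCIN and PROSPECTOR attach a fixed number to each finding and combine these numbers as findings arrive. This *modularity* is attractive because each rule can be assessed alone. The standard objection is that it requires the evidence to be conditionally independent.

The objection rests on two steps. Heckerman [1] derived the likelihood ratio from axioms for belief updates together with the *independence correspondence*, the requirement that conditional independence imply modularity. Modularity of the likelihood ratio then implies conditional independence [2, 3]. However, a designer who hopes to handle dependent evidence has no reason to accept the correspondence. Such a designer may measure belief on another scale, chosen to suit the dependencies in the domain. The argument does not say what can be achieved in this way.

In this paper, the correspondence is dropped, and the scale is required only to be continuous and increasing. Theorem 1 derives conditional independence from modularity at every prior. Theorem 2 determines all modular updates and distributions when the prior is fixed and the attainable beliefs are dense. Theorem 3 shows that, in the same setting, if arbitrarily weak evidence is available, even the additive form of the update need not be assumed. Theorem 4 treats several hypotheses.

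The closest earlier results fix the update in advance. Schocken [5] determined when the original certainty factors are exact. Johnson [6] showed that, for more than two exclusive and exhaustive hypotheses, the independence assumptions behind likelihood-ratio updating allow at most one test to update each hypothesis. Dawid, DeGroot and Mortera [7] studied the distributions compatible with particular pooling formulas, and Tammet, Järv and Draheim [8] recently matched a list of combination rules to models in which they are exact. Hájek [4] treated general combining functions, but algebraically. No earlier classification appears to leave both the scale and the distribution unknown.

## Scope of the characterization

The results concern exact agreement with probability, for two-valued tests bearing directly on a hypothesis. A rule base must be correct whichever tests have been observed and whichever way they have come out. Approximate agreement and the chaining of rules are not considered.

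Halpern [9] showed that arguments in the style of Cox fail without some richness assumption. Two alternative assumptions are used here: that every prior can occur, or that the attainable beliefs in one distribution are dense in an interval. The latter is a one-dimensional relative of the assumption of Paris [10]. Examples near the end of the paper show what fails without them. The classical theorems used in the proofs are stated in the Notes.

## Fundamental properties of a modular rule base

Let $H$ be a hypothesis and let $E_1,E_2,\dots$ be propositions called *tests*. A *finding* is $E_k$ or $\neg E_k$. A *case* $e$ is a finite, possibly empty, conjunction of findings on distinct tests. Every case is assumed to have positive probability. A case *avoids* $k$ if it has no finding on test $k$.

The *difference* property of [1] says that an update is, up to a monotonic transformation, $i(p(H|Xe))-i(p(H|e))$. Here $i$ is a continuous, strictly increasing function on an interval; it will be called the *scale*. The *modularity* property says that, for each finding $X$, this quantity is a number $w(X)$ that does not depend on $e$. A scale together with such *weights* will be called a *rule base*. Writing $w(e)$ for the sum of the weights in $e$, a distribution $p$ *agrees* with the rule base if

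$$i(p(H|e))=i(p(H))+w(e)\quad\text{for every case } e. \tag{1}$$

Since $p(H)$ is an average of $p(H|E_k)$ and $p(H|\neg E_k)$, the two weights of a test either vanish or have opposite signs. Tests of the first kind are discarded. The others are labeled so that

$$w(E_k)=u_k>0,\qquad w(\neg E_k)=-v_k<0 .$$

Although (1) mentions only belief in $H$, it determines the probabilities of the findings. Put $\psi=i^{-1}$ and $s=i(p(H|e))$. If $e$ avoids $k$, the law of total probability gives $p(X|e)=q_X(s)$ for the findings $X$ on test $k$, where

$$q_{E_k}(s)=\frac{\psi(s)-\psi(s-v_k)}{\psi(s+u_k)-\psi(s-v_k)},\qquad q_{\neg E_k}=1-q_{E_k}. \tag{2}$$

These functions are continuous, with values in $(0,1)$. Now let $X$ and $Y$ be findings on two different tests avoided by $e$. Expanding $p(XY|e)$ in both orders gives

$$q_X(s)\,q_Y(s+w(X))=q_Y(s)\,q_X(s+w(Y)). \tag{3}$$

This will be called the *exchange* property.

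It is convenient to define

$$T_Xf(s)=q_X(s)f(s+w(X)),\qquad P_k=T_{E_k}+T_{\neg E_k},\qquad \Delta_tf(s)=f(s+t)-f(s).$$

Then $P_k1=1$ and $P_k\psi=\psi$, and (3) says that $T_X$ and $T_Y$ commute.

## Modularity at every prior

An updating procedure is ordinarily meant to accept any prior. In this section, it is shown that no such procedure can represent dependent evidence, whatever its scale.

**Theorem 1.** *Consider a rule base with at least two tests and a scale on $(0,1)$. Suppose that for every prior in $(0,1)$ some distribution with that prior agrees with it.*

*(a) In each of these distributions, the tests are mutually independent given $H$ and given $\neg H$.*

*(b) Suppose that, for every $k$, the weights of the tests other than $k$ are not all integer multiples of one number. Then $i(x)=A\log\frac{x}{1-x}+B$, so the update is a monotonic transformation of the likelihood ratio. For any weights that fail this condition, other scales are possible.*

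The main step is the following.

**Lemma.** *Let $\psi:\mathbb R\to(0,1)$ be an increasing homeomorphism, and suppose that (3) holds for all real $s$ for a given pair of tests. Put*

$$\alpha_X=\frac{T_X\psi}{\psi},\qquad \beta_X=\frac{T_X(1-\psi)}{1-\psi}.$$

*If $X$ is a finding on one of the two tests and $Y$ a finding on the other, then $\alpha_X$ and $\beta_X$ have period $w(Y)$.*

*Proof.* Number the tests so that either $u_1/v_1$ is rational or both $u_1/v_1$ and $u_2/v_2$ are irrational. Write $E,u,v,q$ for $E_1,u_1,v_1,q_{E_1}$, and call $f$ *harmonic* if $P_1f=f$. Let $G$ be the closure of $\{mu-nv: m,n=0,1,2,\dots\}$. It is a group $d\mathbb Z$ in the rational case and is $\mathbb R$ otherwise. It will first be shown that

> every bounded continuous harmonic function has the form $A+B\psi$ on each coset of $G$.

*The rational case.* Let $u=ad$ and $v=bd$ with $a,b$ coprime. The operators $T_E^bT_{\neg E}^a$ and $T_{\neg E}^aT_E^b$ have total shift zero, so each is multiplication by a positive continuous function. They commute with $T_{E_2}$. Hence these functions have period $u_2$ and are bounded below by some $c>0$. The first function is at most $q$ and the second is at most $1-q$. Thus $c\le q\le 1-c$.

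Identify a coset with $\mathbb Z$. There is an $N$ such that each $r\in\{0,\dots,a+b\}$ is a sum of at most $N$ steps $+a$ and $-b$. Taking the upward steps first shows that, if $g$ is harmonic and nonnegative on $[x-b,\infty)$, then

$$g(x+r)\le c^{-N}g(x)\qquad(0\le r\le a+b).$$

Let $f$ be bounded and harmonic, with lower limit $\ell$ at $+\infty$. For $\varepsilon>0$, the function $g=f-\ell+\varepsilon$ is eventually nonnegative and is at most $2\varepsilon$ at arbitrarily large points. Therefore $g\le2\varepsilon c^{-N}$ on arbitrarily remote blocks of $a+b+1$ consecutive integers.

The same bound holds between two such blocks. Indeed, take the largest maximizer of $g$ on the stretch comprising the blocks and the points between them. If it lay between the blocks, harmonicity would make the point $a$ places to its right a maximizer too.

It follows that $f$ has a limit at $+\infty$, and similarly at $-\infty$. Subtract $A+B\psi$ so that both limits are zero. The same argument excludes a positive maximum or a negative minimum, so the remainder vanishes.

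*The irrational case.* The idea is to imagine test 1 repeated indefinitely. It must first be shown that the order of the imagined outcomes is immaterial. Let

$$K(s)=\log\frac{q(s)(1-q(s+u))}{(1-q(s))\,q(s-v)},\quad\text{that is,}\quad K=\Delta_u\log(1-q)-\Delta_{-v}\log q .$$

For a finding $Y$ on test 2, put $y=w(Y)$ and $r=\log q_Y$. By (3),

$$\Delta_y\log q=\Delta_ur,\qquad \Delta_y\log(1-q)=\Delta_{-v}r .$$

Hence $\Delta_yK=0$. The continuous function $K$ has the incommensurable periods $u_2$ and $v_2$, and is constant. Every continuous $\phi$ satisfies $\int_0^y\Delta_t\phi=\int_0^t\Delta_y\phi$. Consequently,

$$yK=\int_0^u\Delta_{-v}r-\int_0^{-v}\Delta_ur=0 .$$

Consider the Markov chain $Z_n$ that moves from $s$ to $s+u$ with probability $q(s)$ and to $s-v$ otherwise. Since $K=0$, its steps are exchangeable. By de Finetti's theorem,¹ the steps of the chain started at $s$ are a mixture of independent tosses with upward probability $\theta$, for a unique mixing measure $\mu_s$. The moments of $\mu_s$ are continuous in $s$, so $\mu_s$ is weakly continuous. The Markov property gives

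$$\mu_{mu-nv}(d\theta)\ \propto\ \theta^m(1-\theta)^n\,\mu_0(d\theta). \tag{4}$$

Let $m,n\to\infty$ with $mu-nv\to0$. The measures (4) converge to $\mu_0$. On the other hand, the $(m+n)$th root of $\theta^m(1-\theta)^n$ converges uniformly to

$$\gamma(\theta)=\theta^{v/(u+v)}(1-\theta)^{u/(u+v)} .$$

The maximum of $\gamma$ on the support of $\mu_0$ is positive, because $\int\theta(1-\theta)\,d\mu_0>0$. The measures (4) therefore concentrate on the points of the support where this maximum is attained. Since $\gamma$ takes no value more than twice, $\mu_0$ is carried by at most two points.

Now let $f$ be bounded, continuous and harmonic, and start the chain at $0$. The martingale $f(Z_n)$ converges, and its limit is unchanged by finite permutations of the steps. By the Hewitt–Savage law,¹ the limit is almost surely a function $z(\theta)$. Thus

$$f(mu-nv)=\int z\,d\mu_{mu-nv}.$$

So $f$ is determined linearly, on a dense set, by at most two numbers. The space of such $f$ has dimension at most two and is spanned by $1$ and $\psi$.

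*Conclusion.* Let $Y$ be a finding on test 2. Since $T_Y$ commutes with $P_1$, the function $T_Y\psi$ is harmonic, and so equals $A+B\psi$ on each coset of $G$. But $0\le T_Y\psi\le P_2\psi=\psi$, and $\psi\to0$ at $-\infty$. Hence $A=0$, and $\alpha_Y$ is constant on cosets.

For a finding $X$ on test 1, the identity $T_XT_Y\psi=T_YT_X\psi$ reads

$$\alpha_X(s)\,\alpha_Y(s+w(X))=\alpha_Y(s)\,\alpha_X(s+w(Y)).$$

Therefore $\alpha_X$ has period $w(Y)$. The same argument with $1-\psi$ applies to $\beta$. ∎

*Proof of Theorem 1.* The range of $i$ is an interval closed under adding $u_1$ and subtracting $v_1$, so it is $\mathbb R$. Every real $s$ corresponds to a prior, so (3) holds everywhere. For the distribution with prior $\psi(s)$, the Lemma gives

$$p(X|He)=\alpha_X(s+w(e))=\alpha_X(s)$$

whenever $e$ avoids the test of $X$. The same holds for $\neg H$ and $\beta_X$. This proves (a).

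Put $L=\log(\psi/(1-\psi))$. Then $\Delta_{w(X)}L=\log(\alpha_X/\beta_X)$, so

$$\Delta_{w(X)}\Delta_{w(Y)}L=0\quad\text{for findings } X,Y\text{ on different tests}. \tag{5}$$

Under the condition in (b), each $\Delta_{w(X)}L$ has a dense group of periods and is constant. The numbers $t$ for which $\Delta_tL$ is constant form a closed group containing all the weights, hence all of $\mathbb R$. Being continuous, $L$ is affine.

Conversely, any increasing homeomorphism $L$ of $\mathbb R$ satisfying (5) gives a rule base valid at every prior. Given $s$, take prior log-odds $L(s)$ and conditionally independent tests with likelihood ratios $\lambda_X=\exp\Delta_{w(X)}L(s)$. These ratios are realized by

$$p(E_k|\neg H)=\frac{1-\lambda_{\neg E_k}}{\lambda_{E_k}-\lambda_{\neg E_k}},\qquad p(E_k|H)=\lambda_{E_k}\,p(E_k|\neg H). \tag{6}$$

By (5), the log-odds given $e$ are $L(s+w(e))$. If the weights of all tests but one lie in $d\mathbb Z$, one may take $L(s)=s+\varepsilon\sin(2\pi s/d)$ with $\varepsilon$ small. ∎

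## Modularity in a single distribution

A rule base might be required to work in only one domain, with one prior. It is helpful to begin with an example. In the noisy-OR model [13], the tests are independent causes of $H$, and $p(\neg H|e)/p(\neg H)$ is a product with one fixed factor for each finding. Thus (1) holds with $i(x)=-\log(1-x)$, although the tests are dependent given $H$. This rule base fails at priors near zero, so Theorem 1 does not apply. The purpose of this section is to find all such exceptions.

Suppose there are infinitely many tests. Let $I$ be the smallest interval containing all the beliefs $p(H|e)$. Define $I_k$ and $I_{jk}$ in the same way from the cases avoiding $k$, or both $j$ and $k$. The distribution has the *density* property if, for all $j\ne k$, the beliefs from cases avoiding $j$ and $k$ are dense in $I_{jk}$.

When (1) holds, normalize the scale so that $i(p(H))=0$. Then $i$ maps $I$ onto

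$$J=\Big(-\sum v_k,\ \sum u_k\Big).$$

It maps $I_k$ and $I_{jk}$ onto the intervals $J_k$ and $J_{jk}$ obtained by omitting the indicated terms. Density is then a condition on the weights alone. For example, it holds if the weights tend to zero and both sums diverge. It also holds if the pairs $(u_k,v_k)$ accumulate at a point with positive coordinates and irrational ratio.

**Theorem 2.** *Suppose $p$ agrees with a rule base having infinitely many tests, and has the density property. Then there is a polynomial $Q(x)=Q_0+Q_1x+Q_2x^2$, positive on $I$, such that*

$$i'(x)=1/Q(x)\qquad(x\in I). \tag{7}$$

*The distribution is determined as follows. Put $\delta=Q_1^2/4-Q_0Q_2$. Let $S$ solve $S''=\delta S$ with $S(0)=0$ and $S'(0)=1$, and let $h,g$ solve*

$$h'=-\tfrac12Q_1h-Q_2g,\qquad g'=Q_0h+\tfrac12Q_1g,\qquad h(0)=1,\quad g(0)=p(H). \tag{8}$$

*Put $c_{E_k}=S(v_k)/S(u_k+v_k)$ and $c_{\neg E_k}=S(u_k)/S(u_k+v_k)$. Then*

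$$p(e)=h(w(e))\prod_{X\text{ in }e}c_X,\qquad p(He)=g(w(e))\prod_{X\text{ in }e}c_X. \tag{9}$$

*In particular, there are constants $\tau_k$ and $\nu_k>0$ such that*

$$p(E_k|e)=\tau_k-\nu_kQ_2\,p(H|e)\quad\text{whenever } e \text{ avoids } k. \tag{10}$$

*Conversely, every $Q$ of degree at most two occurs, with any prior in $(0,1)$ at which $Q$ is positive.*

Equation (7) will be called the *quadratic* property. It leaves six types of scale. The last column of the table follows from (10) and refers to the unconditional distribution of the tests.

| $Q(x)$, up to a factor | $i(x)$, up to an affine change | Familiar instance | The tests are |
|---|---|---|---|
| $1$ | $x$ | probability difference | independent |
| $x-a$ | $\log\lvert x-a\rvert$ | probability ratio; noisy-OR | independent |
| $(x-a)(b-x)$, $a<x<b$ | $\log\frac{x-a}{b-x}$ | likelihood ratio | positively correlated |
| $(x-a)(x-b)$, $x\notin[a,b]$ | $\log\frac{x-a}{x-b}$ | | negatively correlated |
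| $(x-a)^2$ | $\frac1{x-a}$ | | negatively correlated |
| $(x-a)^2+b^2$ | $\arctan\frac{x-a}{b}$ | | negatively correlated |

The same six functions are the canonical links of Morris's exponential families with quadratic variance [12]. A similar differential equation appears in Benjamini and Lee's description of the diffusions having Brownian bridges [11]. Here neither an exponential family nor differentiability is assumed.

## Derivation of the quadratic property

The proof divides according to whether tests can be arbitrarily weak. When they can, a stronger statement holds, in which the rules are arbitrary continuous functions.

**Theorem 3.** *Let $p$ have infinitely many tests and the density property. Suppose that for each finding $X$ on test $k$ there is a continuous function $F_X$ on $I_k$ with $p(H|Xe)=F_X(p(H|e))$ for all $e$ avoiding $k$. Suppose also that $F_{\neg E_k}(x)<x<F_{E_k}(x)$ on $I_k$, and that*

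$$\liminf_{k\to\infty}\ \sup_{I_k}\,(F_{E_k}-F_{\neg E_k})=0 .$$

*Then $p$ agrees with a rule base whose scale has the quadratic property.*

*Proof.* The intervals $I$, $I_k$ and $I_{jk}$ are open, since an unused test can move any belief in either direction. Let $X$ be a finding on test $k$. As in (2), there are continuous functions $A_X>0$ and $B_X=A_XF_X$ on $I_k$ such that

$$p(X|e)=A_X(x),\qquad p(HX|e)=B_X(x),\qquad\text{where } x=p(H|e).$$

Let $f$ be $A_X$ or $B_X$. If $e$ also avoids $j$, total probability gives

$$f(x)=A_{E_j}(x)f(F_{E_j}(x))+A_{\neg E_j}(x)f(F_{\neg E_j}(x)). \tag{11}$$

Affine functions also satisfy (11). Any $x\in I_k$ lies in $I_{jk}$ for all large $j$, and $j$ can be chosen so that both new arguments are arbitrarily close to $x$. By density and continuity, (11) then holds at $x$.

It follows that $f$ is affine. Otherwise, after subtracting an affine function and possibly changing sign, $f$ vanishes at the ends of a compact subinterval and has a positive maximum inside. At the largest maximizer, (11) is impossible.

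Write $\xi(x)$ for the column vector $(1,x)$. There are thus $2\times2$ matrices $M_X$ with

$$M_X\,\xi(x)=A_X(x)\,\xi(F_X(x)),\qquad M_{E_k}+M_{\neg E_k}=\mathrm{Id}.$$

For findings $X,Y$ on different tests avoided by $e$, both $M_XM_Y$ and $M_YM_X$ send $\xi(p(H|e))$ to $(p(XY|e),p(HXY|e))$. Since $p(H|e)$ takes more than one value, these products are equal. Hence all the matrices commute.

The determinant

$$\det[\xi(x),M_{E_k}\xi(x)]=A_{E_k}(x)\,(F_{E_k}(x)-x)$$

is a polynomial of degree at most two, positive on $I_k$. Let $Q$ be this polynomial for $k=1$, and put $M=M_{E_1}$. Then $M$ is not a multiple of the identity, so every matrix commuting with it is a linear combination of $\mathrm{Id}$ and $M$. The determinant for test $k$ is therefore a multiple of $Q$. Evaluation at $p(H)$ shows that the multiple is positive. Thus $Q>0$ on $\bigcup I_k=I$.

The function $F_X=B_X/A_X$ has derivative $\det M_X/A_X^2$. It is monotonic, and so maps $I_k$ into $I$. Moreover,

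$$A_X^2\,Q(F_X)=\det[M_X\xi,\,MM_X\xi]=\det M_X\cdot Q .$$

Hence $F_X'/Q(F_X)=1/Q$. For a scale with $i'=1/Q$, the difference $i(F_X(x))-i(x)$ is constant. Calling it $w(X)$ gives (1). ∎

*Proof of Theorem 2.* By density and continuity, (3) holds throughout $J_{jk}$ for findings on tests $j$ and $k$. To obtain (7), it suffices to prove $\psi'=Q(\psi)$ on $J$. A zero of $Q$ in $I$ is then impossible, since uniqueness for this differential equation would make $\psi$ constant.

*Case 1: $\inf(u_k+v_k)=0$.* The function $\psi$ is bounded, monotonic and continuous, hence uniformly continuous. Theorem 3 applies and supplies a scale $\tilde\imath$ with the quadratic property. Put $\chi=\tilde\imath\circ\psi$. Each $\Delta_{u_k}\chi$ is constant on $J_k$.

Let $[s,s+2t]\subset J$. Approximate $t$ by multiples of $u_k$, along tests with $u_k+v_k\to0$. This gives $\chi(s+2t)-\chi(s+t)=\chi(s+t)-\chi(s)$. So $\chi$ is affine, and $i$ has the quadratic property.

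*Case 2: $\sum u_k=\sum v_k=\infty$.* Here every $J_{jk}$ is $\mathbb R$. Write $I=(a,b)$. Replacing $\psi$ by $(\psi-a)/(b-a)$ does not change (2). The Lemma therefore gives (5) for $L=\log((\psi-a)/(b-\psi))$. Density implies the condition in Theorem 1(b), so $L$ is affine as before. Thus $\psi'$ is a multiple of $(\psi-a)(b-\psi)$.

*Case 3: neither of the above.* After exchanging $H$ with $\neg H$ if necessary, $\sum v_k<\infty$. Then $v_k\to0$, the $u_k$ are bounded below by some $\eta>0$, and $J$ is a half-line unbounded above. The exchange property will first be reduced to linear equations.

Put $\phi_j=-v_j^{-1}\log q_{\neg E_j}$ and $\Phi_j(s)=\int_0^s\phi_j$. By (2) and $\log(1+t)\le t$,

$$0\le\phi_j(s)\le\frac{\psi(s)-\psi(s-v_j)}{v_j\,(\psi(s+\eta)-\psi(s))}.$$

So, for $s<t$ in a compact subinterval of $J$ and for large $j$,

$$0\le\Phi_j(t)-\Phi_j(s)\le C\,(\psi(t)-\psi(s-v_j)),$$

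where $C$ depends only on the subinterval. By Helly's theorem,² a subsequence of $\Phi_j$ converges pointwise on $J$ to a function $\Phi$. The bound shows that $\Phi$ is continuous.

For a finding $X$ on test $k$, equation (3) with $Y=\neg E_j$ reads

$$\frac{\log q_X(s)-\log q_X(s-v_j)}{v_j}=\Delta_{w(X)}\phi_j(s).$$

Integrate over a compact subinterval of $J_k$ and pass to the limit. It follows that $\log q_X-\Delta_{w(X)}\Phi$ is constant on $J_k$. With $\omega=\exp\Phi$, the function $q_X(s)$ is a positive multiple of $\omega(s+w(X))/\omega(s)$. Since $P_k1=1$ and $P_k\psi=\psi$, both $f=\omega$ and $f=\omega\psi$ satisfy

$$f(s)=a_kf(s+u_k)+b_kf(s-v_k)\qquad(s\in J_k), \tag{12}$$

with the same constants $a_k,b_k>0$.

These equations will now be solved. Since $\omega(s+u_1)\le\omega(s)/a_1$, both functions grow at most exponentially. Let $\hat f(z)=\int_0^\infty\exp(-zs)f(s)\,ds$. Both transforms converge for $\operatorname{Re}z>\sigma$, where $\sigma<\infty$ is the abscissa of convergence of $\hat\omega$. Put

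$$D_k(z)=a_k\exp(u_kz)+b_k\exp(-v_kz)-1 .$$

Transforming (12) gives

$$D_k(z)\hat f(z)=a_k\int_0^{u_k}\exp(z(u_k-s))f(s)\,ds-b_k\int_{-v_k}^0\exp(-z(v_k+s))f(s)\,ds. \tag{13}$$

The right side is entire. Thus $\hat f$ extends meromorphically, and each of its poles is a zero of every $D_k$.

All the poles are real. If $\sigma=-\infty$, there are none. Otherwise Landau's theorem² makes $\sigma$ a pole of $\hat\omega$, so $D_k(\sigma)=0$ for all $k$. Suppose a pole has real part $x\le\sigma$ and imaginary part $y\ne0$. For large $k$, $\cos(v_ky)<1$, so taking real parts in the equation $D_k=0$ at the pole gives $D_k(x)>0$. Since $D_k$ is convex on $\mathbb R$ and vanishes at $\sigma\ge x$, it follows that $D_k'(x)<0$; that is,

$$a_ku_k\exp(u_kx)<b_kv_k\exp(-v_kx).$$

Taking imaginary parts gives $a_k\exp(u_kx)\sin(u_ky)=b_k\exp(-v_kx)\sin(v_ky)$. Together these imply

$$\left|\frac{\sin v_ky}{v_ky}\right|\le\left|\frac{\sin u_ky}{u_ky}\right|.$$

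The left side tends to one. The right side stays away from one because $u_k\ge\eta$. This is a contradiction.

Since $D_1''>0$ on $\mathbb R$, the function $D_1$ has at most two real zeros, counted with multiplicity. Let $V$ be the span of $\exp(\rho s)$ for these zeros $\rho$, together with $s\exp(\rho s)$ if $\rho$ is a double zero. Subtract from $f$ the member of $V$ whose transform has the same principal parts as $\hat f$. The remainder $f_0$ satisfies (12) and (13) for $k=1$, and $\hat f_0$ is entire.

By (13), $\hat f_0$ has finite order.² It is bounded in a right half-plane. It is also bounded in a left half-plane, where the right side of (13) is $O(\exp(-v_1\operatorname{Re}z))$ and $|D_1(z)|\ge\frac12b_1\exp(-v_1\operatorname{Re}z)$. By the Phragmén–Lindelöf principle,² it is bounded everywhere, hence constant. The constant is zero, as is seen by letting $z\to+\infty$. Thus $f_0=0$ on $[0,\infty)$, and (12) propagates this leftward through $J$.

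The independent functions $\omega$ and $\omega\psi$ therefore span $V$, which is closed under differentiation. The quotient rule gives $\psi'=Q(\psi)$ with $\deg Q\le2$. This completes the proof of (7).

*The joint distribution.* The function $\exp\big(-\int_0^s(Q_1/2+Q_2\psi)\big)$ and its product with $\psi$ solve (8). Hence $h>0$ and $g/h=\psi$ on $J$. Both $h$ and $g$ satisfy $f''=\delta f$, and every solution of this equation satisfies

$$S(v)f(s+u)+S(u)f(s-v)=S(u+v)f(s). \tag{14}$$

Moreover, $S>0$ on $(0,u_k+v_k]$. This is clear for $\delta\ge0$. For $\delta<0$, the sinusoid $h$ is positive on $J$, so $u_k+v_k<|J|\le\pi/\sqrt{-\delta}$.

By (14), the two numbers $c_Xh(s+w(X))/h(s)$ belonging to a test sum to one and average $\psi(s+w(X))$ to $\psi(s)$. They must equal $q_X(s)$. Multiplying along a case gives (9). Equation (10) follows from (8) and $h(s+u)=S'(u)h(s)+S(u)h'(s)$, with $\nu_k=c_{E_k}S(u_k)$.

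*The converse.* Given $Q$ and the prior, solve (8). Let $u_k=v_k$ run through the numbers $\varepsilon2^{-n}$, $n\ge1$, each taken three times. Choose $\varepsilon$ so small that $0<g<h$ and $Q(g/h)>0$ on $J$. By (14), the numbers (9) are consistent and define a distribution. Since $(g/h)'=Q(g/h)$, it satisfies (1) and (7).

After two tests are removed, each remaining weight is at most the sum of the smaller ones. Choosing signs greedily therefore approximates every point of $J_{jk}$, which is the density property. ∎

The alternatives to the likelihood ratio share a limitation: their evidence can never settle the hypothesis.

**Corollary.** *In Theorem 2, suppose that the outcomes of all the tests determine $H$ almost surely. Then the scale is an affine function of the log-odds, and the tests are independent given $H$ and given $\neg H$.*

*Proof.* By martingale convergence, the belief after the first $n$ tests tends to the indicator of $H$. The event $E_1\neg H$ has positive probability, since $I$ is open. If $\sum v_k$ were finite, the beliefs on this event would stay above $\psi(u_1-\sum_{k>1}v_k)>0$, which is impossible. Similarly, $\sum u_k=\infty$. Thus Case 2 applies with $I=(0,1)$, and the Lemma gives conditional independence. ∎

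## Several hypotheses

Let $H_1,\dots,H_m$ be mutually exclusive and exhaustive, and put $x_r(e)=p(H_r|e)-p(H_r)$. The vector $x(e)$ lies in the hyperplane $W$ of vectors with coordinate sum zero. The tests *distinguish* the hypotheses if the vectors $x(e)$ still span $W$ after any finite number of tests are set aside.

Johnson's theorem [6] rules out likelihood ratios for $m\ge3$. The classification shows that exactly one alternative remains.

**Theorem 4.** *Let $m\ge3$, and let infinitely many tests, each relevant to every $H_r$, distinguish the hypotheses. Suppose that for each $H_r$ the distribution has the density property and agrees with a rule base, whose scale and weights may depend on $r$. Then the tests are unconditionally independent and every scale is affine on its interval $I$. That is, each update is a monotonic transformation of $p(H_r|Xe)-p(H_r|e)$.*

*Proof.* Suppose $Q_2\ne0$ for one hypothesis. By (10), $p(E_1|e)$ is not constant over the cases avoiding test 1. Applying (10) to the other hypotheses shows that every $p(H_r|e)$ is an affine function of $p(E_1|e)$. The corresponding vectors $x(e)$ then lie on one line through the origin, contrary to assumption.

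So $Q_2=0$ for every hypothesis, and (10) gives independence. Solving $\psi'=Q_0+Q_1\psi$ shows that, for cases $e,e'$ with no test in common,

$$x_r(ee')=x_r(e)+x_r(e')+\kappa_r\,x_r(e)\,x_r(e'),$$

where $\kappa_r=Q_1/Q(p(H_r))$ is computed from the polynomial of $H_r$. Summing over $r$ gives $\sum_r\kappa_rx_r(e)x_r(e')=0$.

Choose finitely many cases whose vectors span $W$, and then a second such family on other tests. It follows that $\sum_r\kappa_ry_rz_r=0$ for all $y,z\in W$. Let $\mathbf 1_r$ be the $r$th unit vector. For distinct $r,s,t$, the choice $y=\mathbf 1_r-\mathbf 1_s$ and $z=\mathbf 1_r-\mathbf 1_t$ gives $\kappa_r=0$. Hence every $Q$ is constant. ∎

Such distributions exist. Let the tests be independent fair signs $\zeta_k$, and let the posterior vector given all of them be $(1/m,\dots,1/m)+\sum\zeta_kd_k$. Here $d_k$ runs three times through the vectors $\varepsilon2^{-n}(m\mathbf 1_r-\sum_s\mathbf 1_s)$, for $n\ge1$ and $r\le m$, with $\varepsilon$ small. By the Corollary, however, no distribution covered by Theorem 4 allows any of the hypotheses to be determined by the tests.

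## The need for the assumptions

*One prior and finitely many tests do not suffice.* Take a conditionally independent distribution in which all cases have different posteriors. Every nearby distribution orders the cases in the same way. It therefore agrees with the same weights on a scale obtained by interpolation.

*Density cannot be dropped.* Take a distribution of the kind just described, with prior $1/2$ and two tests that are dependent given $H$. Arrange that the nine numbers $w(e)$ and the nine log-odds lie in $(-1/2,1/2)$. Add infinitely many tests with weights and log-likelihood ratios $\pm1$, independent of everything else given $H$ and given $\neg H$.

Choose an increasing homeomorphism $L$, with $L(s+1)=L(s)+1$, that takes the nine weights to the nine log-odds. Then (1) holds with $i(x)=L^{-1}(\log\frac x{1-x})$. The tests determine $H$, yet they are not conditionally independent.

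*The difference property cannot be dropped from Theorem 1.* For an integer $n$, let $L(n)$ be $n$, plus $1/4$ if $n$ is even, plus $1/4$ if $n$ is divisible by three. This satisfies (5) for two tests with weights $\pm2$ and $\pm3$. Let $p_n$ be the distribution (6) with prior log-odds $L(n)$. Each prior belongs to exactly one mixture $(1-t)p_n+tp_{n+1}$ with $0\le t<1$.

After a finding of weight $y$, the distribution of $H$ and the other test is $(1-t')p_{n+y}+t'p_{n+y+1}$, where $t\mapsto t'$ is an increasing homeomorphism of $[0,1]$. Thus each finding acts on belief by one continuous increasing rule, at every prior and in either order of observation.

However, all four likelihood ratios are larger in $p_1$ than in $p_0$. By (6), $p_1(E_k|\neg H)<p_0(E_k|\neg H)$ for both tests. The tests are therefore correlated given $\neg H$ in every proper mixture of $p_0$ and $p_1$.

## Conclusions

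The independence correspondence is not needed to connect modularity with conditional independence. The connection is forced if the rules must hold at every prior, or if dense evidence suffices to settle the hypothesis. Otherwise, under the density property, dependent evidence can be handled by a modular rule base precisely in the distributions (9). It would be useful to know how far these conclusions survive when agreement with probability is only approximate.

## Notes

¹ De Finetti's theorem states that an infinite exchangeable binary sequence is a unique mixture of independent, identically distributed sequences. The Hewitt–Savage law states that, for a sequence of the latter kind, an event invariant under finite permutations has probability zero or one. See [14].

² Helly's theorem states that a locally uniformly bounded sequence of nondecreasing functions has a pointwise convergent subsequence. Landau's theorem states that a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of the transform. See [15] for both. An entire quotient of entire functions of finite order has finite order. The Phragmén–Lindelöf principle implies that an entire function of finite order, bounded on the edges of a vertical strip, is bounded in the strip. See [16].
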